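# Square-Root Bayesian Regret with a Linear Optimal Value Function and Independent Gaussian Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Osband, Van Roy and Wen conjectured that randomized least-squares value iteration (RLSVI) has regret $\sqrt T\,\mathrm{poly}(K,H)$ whenever the optimal value function is linear in $K$ features. No algorithm achieves this in the worst case. We show that a different polynomial-time algorithm achieves it on average, up to logarithms, under the prior that RLSVI uses: independent Gaussian weights in the $H$ periods. The transitions and features are arbitrary but must not depend on the weights. The Bellman noise must be sub-Gaussian, with a law that does not depend on current or earlier weights. We need no Bellman completeness, coverage, action gap or simulator, and the regret bound does not depend on the number of states or actions.

## 1 Introduction

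An agent that generalizes through a linear value function would like to assume only that the optimal value function $Q^*$ is linear. Osband, Van Roy and Wen (2016) designed RLSVI for this setting and gave a Bayesian regret bound for its tabular form. Their Conjecture 1 asks for regret $\sqrt T\,\mathrm{poly}(K,H,\ldots)$ whenever $Q_h^*=\Phi_h\theta_h$ and $\sum_h\|\theta_h\|^2\le KH/\lambda$.

Weisz, Amortila and Szepesvári (2021) ruled out a worst-case bound of this form for every algorithm. Exponential lower bounds persist with a constant action gap (Wang, Wang and Kakade, 2021) and with polynomially many actions (Weisz, Szepesvári and György, 2022). There are computational obstructions as well (Kane et al., 2022).

We prove that the conjectured rate is attainable in the Bayesian sense. Fix any transitions and features, draw the $\theta_h$ independently from $N(0,I/\lambda)$, and let Bellman's equation determine the mean rewards. Under the noise condition of Section 2, our algorithm has expected regret $\sqrt T\,\mathrm{poly}(K,H,\log T)$. The same holds for $\theta$ uniform on the ball in the conjecture. We call the algorithm randomized instrumental value estimation (RIVE). It explores by sampling value functions, but it is not RLSVI, and the polynomial has very high degree.

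Earlier polynomial guarantees restrict the environment. They cover:

- tabular problems (Russo, 2019; Agrawal, Chen and Jiang, 2021);
- deterministic systems (Wen and Van Roy, 2013) and low-variance systems with a gap (Du et al., 2019);
- low-rank transitions (Jin et al., 2020; Zanette et al., 2020);
- Bellman complete features (Golowich and Moitra, 2024; arXiv:2612.08768).

Azizzadenesheli and Anandkumar (2018) study posterior sampling with a linear $Q^*$, with bounds that involve a further feature-dependent quantity. Guo, Ho and Singh (2025) study posteriors over $Q^*$ without bounding regret. We know of no earlier $\sqrt T$ bound, polynomial in $K$ and $H$, that holds for all transitions and features.

Several ingredients are borrowed. We train policies backwards, as in Bagnell et al. (2003). The update within a period is a form of stochastic localization (Eldan, 2013) driven by instrumental variables (cf. Bradtke and Barto, 1996). It resembles Kyle's (1985) trading model and the online procedure of Etesami, Mahloujifar and Mahmoody (2020). We also use distributional experimental design (Ruan, Yang and Zhou, 2021), the exchangeability argument of conformal prediction (Vovk, Gammerman and Shafer, 2005), and random rounding with exactly Gaussian error (Wilson, 2000).

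## 2 Episodic learning with a random value function

Fix finite state and action sets, a horizon $H$, transition probabilities $P$ and an initial distribution $\pi$. The agent knows neither $P$ nor $\pi$. It knows feature rows $\Phi_h(s,a)\in\mathbb R^K$ of norm at most $\varphi$. Write $\phi_h=\Phi_h(s_h,a_h)^\top$ and $\|x\|_M^2=x^\top Mx$.

For $\theta=(\theta_0,\ldots,\theta_{H-1})$, let $V_h^*(s)=\max_a\Phi_h(s,a)\theta_h$, with $V_H^*=0$ and $\theta_H=0$. The MDP $\mathcal M_\theta$ has rewards
$$r_h=\phi_h^\top\theta_h-V^*_{h+1}(s_{h+1})+w_h,\qquad \mathbb E[w_h\mid s_h,a_h]=0.\tag{1}$$
By backward induction, (1) is equivalent to $Q_h^*=\Phi_h\theta_h$.

**Assumption 1.** $P$, $\pi$ and $\Phi$ do not depend on $\theta$. The law of $w_h$ given $(s_h,a_h,s_{h+1})$ does not depend on $\theta_0,\ldots,\theta_h$, and
$$\mathbb E\left[\exp\!\left(w_h^2/(\sigma+2\varphi\|\theta_{h+1}\|)^2\right)\,\middle|\, s_h,a_h\right]\le e.$$

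This includes Gaussian $w_h$, which is the likelihood behind RLSVI. It also includes rewards equal to their mean plus noise with any fixed centered law on $[-\sigma,\sigma]$.

Let $G_h=\sum_{j\ge h}r_j$. Over $L=T/H$ episodes, $\mathrm{Regret}(T,\mathcal M_\theta)$ is the expected sum of $V_0^*(s_0)-G_0$. Equivalently, it is the expected sum of the gaps $V_h^*(s_h)-Q_h^*(s_h,a_h)$. Summing (1) gives
$$G_h=\phi_h^\top\theta_h+\Xi_h,\qquad \Xi_h=\sum_{j\ge h}w_j-\sum_{j>h}\big(V_j^*(s_j)-Q_j^*(s_j,a_j)\big).\tag{2}$$
If a fixed policy $\mu$ is followed after period $h$, the law of $\Xi_h$ given $(s_h,a_h)$ does not depend on $\theta_{\le h}$. Its mean is $-\mathbb E[(V^*_{h+1}-V^\mu_{h+1})(s_{h+1})\mid s_h,a_h]$.

## 3 The problem with exploring first

By (2), errors in later periods bias the returns used to learn earlier ones. Regression can enlarge this bias by a factor $\sqrt K$ per period. We will avoid this by using the independence of $\theta_h$ from the bias. That yields a policy of expected suboptimality $N^{-1/2}$ after about $N$ exploratory episodes. Committing to this policy gives only $T^{2/3}$ regret.

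To do better, the agent must explore near the policies it already believes to be good. But the rewards of period $h$ depend on both $\theta_h$ and $\theta_{h+1}$, so conditioning on them destroys independence.

RIVE therefore uses rewards to simulate a noisy linear measurement of each $\theta_h$, and updates its beliefs from these measurements alone. It simulates a measurement by rounding an estimate to a random grid of spacing about $\gamma$, the current regret per episode. It keeps collecting data until an error radius fits inside one cell. The central estimate, Lemma 6, provides a radius with
$$\mathbb E[\text{radius}]\approx\frac{\sqrt L}{N},\qquad \mathbb E(\text{error}-\text{radius})_+\approx\frac1{\sqrt L}.$$
A further $N$ episodes cost $\gamma N$ and are needed with probability about $\sqrt L/(\gamma N)$. A wrong cell costs about $\gamma L$ and occurs with probability about $1/(\gamma\sqrt L)$. Both products are $\sqrt L$, and this rate cannot be improved.

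**Example 1.** Take $K=H=1$, two actions with features $\pm L^{-1/2}$, $\theta\sim N(0,1)$ and $w_0\sim N(0,1/4)$. Under any algorithm the posterior mean is a centered Gaussian of variance at most $4/5$. Expected regret is therefore at least $\sqrt{2/\pi}\,(1-\sqrt{4/5})\sqrt L$.

## 4 Randomized value functions with exact updates

Dividing rewards by $\sigma+\varphi/\sqrt\lambda$ and rescaling $\theta$, we may take $\lambda=1$ and $\sigma,\varphi\le1$. Put $D=\lceil c_0(KH\log(eL))^4\rceil$ for a large absolute constant $c_0$. We write $\mathrm{avg}$ for the average over a batch.

The first routine learns one period. It calls an experiment that takes $u\in\mathbb R^K$ and returns a vector $X$ and a scalar $Y$.

> **Algorithm 1 (one period).** Input: $m$, $C$, $N$.
>
> Set $\bar u=m$ and $\kappa=D^{-18}$. For $k=0,\ldots,D^{21}$:
> 1. Let $q_k=N(\bar u,C)$. Run $D^{28}N$ experiments at inputs $\bar u+C^{1/2}Z$, each with a fresh $Z\sim N(0,I)$.
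> 2. Let $\hat A=\mathrm{avg}(ZX^\top)C^{1/2}$. Let $\Gamma$ be its top singular value, with unit singular vectors satisfying $\hat Av=\Gamma p$. Exit the loop if $\Gamma\le N^{-1/2}$.
> 3. Let $\hat b=p^\top\mathrm{avg}\big(Z(Y-X^\top\bar u)\big)/\Gamma$. Exit the loop if $|\hat b|>2D^5$.
> 4. Draw $y\sim N(\hat b,1/\kappa-1)$. Set $\bar u\leftarrow\bar u+\kappa yC^{1/2}v$ and $C\leftarrow C-\kappa C^{1/2}vv^\top C^{1/2}$.
>
> Return the $q_k$ whose batch had the largest $\mathrm{avg}(Y)$.

RIVE holds a Gaussian $N(m_h,C_h)$ for each period. An action with feature $x$ is *plausible* if
$$x^\top m_h+\sqrt D\|x\|_{C_h}\ge x'^\top m_h-\sqrt D\|x'\|_{C_h}$$
for the feature $x'$ of every action at the same state. All maxima over actions in the algorithm range over plausible actions. Let $\mu_h^u(s)$ maximize $\Phi_h(s,a)u$. Define
$$\omega_h(s)=\max_a\|\Phi_h(s,a)^\top\|_{C_h},\qquad \alpha_S(x)=\min\{1,\sqrt L/\|x\|^2_{S^{-1}}\}.$$

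The second routine builds an exploration policy $\nu$ without looking at rewards.

> **Algorithm 2 (design).** Let $n_0=\lceil D^5\sqrt L\rceil$. For $h=0,\ldots,H-1$:
> 1. Start a list with the rule that attains $\omega_h$. Set $S=L^{-2}I$.
> 2. Let $d$ be the rule maximizing $\|\phi_h\|_{S^{-1}}$. Run $n_0$ episodes using $\nu$ before $h$, $d$ at $h$, and any fixed policy afterwards. Let $\hat\Sigma=\mathrm{avg}(\alpha_S(\phi_h)\phi_h\phi_h^\top)$. If $\operatorname{tr}(S^{-1}\hat\Sigma)>1$, append $d$ to the list, add $\hat\Sigma$ to $S$, and repeat this step.
> 3. Set $S_h=S$. With probability $1/(H+1)$, the rule $\nu_h$ uses a uniformly chosen listed rule. Otherwise it uses $\mu_h^u$ with a fresh $u\sim N(m_h,C_h)$.
>
> Let $\ell_h=\max_a\|\Phi_h(s_h,a)^\top\|_{S_h^{-1}}$ and define
> $$\bar\ell_h=\min\{\ell_h,L^{1/4}\},\quad I_h=\mathbf 1\{\ell_h\le L^{1/4}\},\quad \chi_h=I_hC_h^{1/2}\phi_h/\|\phi_h\|_{C_h},$$
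> with $0/0=0$. Run $\nu$ for $n_0$ episodes. Set $\hat B_h=\mathrm{avg}(\chi_h\phi_h^\top)$ and $\gamma=\max\{L^{-1/2},\max_h\|\hat B_hC_h^{1/2}\|\}$.

The third routine estimates $t=(\hat B_h\theta_h)_h$ and reports a radius.

> **Algorithm 3 (stage $N$).**
> 1. For $h=H-1,\ldots,0$, run Algorithm 1 from $(m_h,C_h)$. Its experiment follows $\nu$ before $h$, $\mu_h^u$ at $h$, and $\hat\mu$ afterwards. It returns $(X,Y)=\varpi_h(\phi_h,G_h)$, where $\varpi_h=1+\sum_{i<h}\bar\ell_i$. Let $\hat\mu_h$ use $\mu_h^u$ with $u$ drawn afresh from the output.
> 2. For each $h$, run $D^5N$ episodes using $\nu$ through period $h$ and $\hat\mu$ afterwards. With $\alpha=\alpha_{S_h}(\phi_h)$, set
> $$\hat\theta_h=\big(\mathrm{avg}(\alpha\phi_h\phi_h^\top)+L^{-2}I\big)^{-1}\mathrm{avg}(\alpha\phi_hG_h).$$
> Let $\hat V_h=I_h\max_a\Phi_h(s_h,a)\hat\theta_h$ and $\hat V_H=0$.
> 3. For each $h$, run $N$ more such episodes. Set
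> $$\hat t_h=\hat B_h\hat\theta_h+\mathrm{avg}\big(\chi_h(G_h-\phi_h^\top\hat\theta_h)\big),\qquad \hat d_{h+1}=\mathrm{avg}(\hat V_{h+1}-G_{h+1}).$$
> 4. For each $1\le h\le j<H$, draw $n_1=\lceil L/N\rceil$ tuples $u^i$ from the current Gaussians. For each tuple run $n_2=\lceil N^2/L\rceil$ episodes, using $\nu$ before $h$ and $\mu^{u^i}$ from $h$ on. Set $\hat\rho^i_{hj}=\mathrm{avg}\big(I_j(r_j+\hat V_{j+1}-\phi_j^\top\hat\theta_j)\big)$.
>
> Return $\hat t$ and $\varrho=\sqrt L/N+\sum_h|\hat d_h|+\sum_{h\le j}\max_i|\hat\rho^i_{hj}|$.

A *random grid* at scale $\gamma$ is $2\gamma\|Z'\|(\mathbb Z+U')$, where $Z'\sim N(0,I_3)$ and $U'$ is independently uniform on $[0,1]$.

> **Algorithm 4 (RIVE).** Start with $m_h=0$ and $C_h=I$. Repeat the following phase until $L$ episodes have elapsed.
> 1. Run Algorithm 2.
> 2. Run $\nu$ for $\lceil\gamma^{-2}\rceil$ episodes and give it the score $\mathrm{avg}(G_0)-D\gamma$.
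> 3. Draw an independent grid for each of the $KH$ coordinates. Let $\mathsf Q$ round to the nearest grid points.
> 4. Run stages $N=2^i\lceil\sqrt L\rceil$, $i=0,1,\ldots$, up to the first $N\ge L$. Accept, and stop at, the first stage for which $\mathsf Q$ is constant on $\{x:\|x-\hat t\|_\infty\le\varrho\}$.
> 5. Update each $N(m_h,C_h)$ by Bayes' rule, treating $\mathsf Q(\hat t)_h$ as an observation from $N(\hat B_h\theta_h,\gamma^2I)$.
>
> *Safeguard.* Let $\underline V$ be the best score so far, and $\bar\gamma$ the smallest $\gamma$ scored so far. If the sum of $\underline V-G_0$ over episodes since the latest score exceeds $\bar\gamma L$, play the best-scored policy for all remaining episodes.

Each episode takes $\mathrm{poly}(K,H,|\mathcal A|,\log T)$ arithmetic operations, random draws and $K\times K$ matrix decompositions.

## 5 Provably efficient learning with generalization

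**Theorem 1.** *Suppose Assumption 1 holds and $\theta_0,\ldots,\theta_{H-1}$ are independent $N(0,I/\lambda)$. Then RIVE, given $T,\sigma,\varphi,\lambda$, satisfies*
$$\mathbb E\,\mathrm{Regret}(T,\mathcal M_\theta)\le\big(\sigma+\varphi/\sqrt\lambda\big)\,\mathrm{poly}\big(K,H,\log(eT)\big)\sqrt T$$
*for a universal polynomial.*

**Corollary 1.** *Under Assumption 1, the same bound, multiplied by $3\sqrt{KH}$, holds for $\theta$ uniform on $\{\sum_h\|\theta_h\|^2\le KH/\lambda\}$.*

*Proof.* With $n=KH$, Stirling's formula bounds the ratio of the uniform density to the Gaussian density by $\sqrt{\pi n}\,e^{1/(6n)}\le3\sqrt n$. Regret is nonnegative. ∎

### 5.1 Preliminaries

The letter $c$ denotes positive absolute constants, and $x\lesssim y$ means $x\le D^{O(1)}y$. A quantity is *negligible* if it is at most $(DL)^{O(1)}e^{-c\sqrt D}$. The losses, estimates and radii below have moments $(DL)^{O(1)}$ of every fixed order. By Cauchy–Schwarz, events of negligible probability therefore contribute at most $1/L$ to the expectations we bound. We omit these terms.

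**Lemma 1.** *Let $0\le f\le M$ and $\bar f(x)=\mathbb Ef(x+Z/\sqrt2)$. For a unit vector $v$ and $|z|\le1/D$,*
$$|v^\top\nabla\bar f(x)|\le c\big(D\bar f(x)+Me^{-D^2/8}\big),$$
$$|\bar f(x+zv)-\bar f(x)-zv^\top\nabla\bar f(x)|\le cz^2\big(D^2\bar f(x)+Me^{-D^2/8}\big).$$

*Proof.* With $\zeta=v^\top Z$, we have $\bar f(x+zv)=\mathbb E[f(x+Z/\sqrt2)e^{\sqrt2z\zeta-z^2}]$. The exponential has derivative $\sqrt2\zeta$ at zero and Taylor remainder at most $cz^2(1+\zeta^2)e^{\sqrt2|z\zeta|}$. Split each expectation at $|\zeta|=D$. ∎

**Lemma 2.** *Rounding a fixed number to a random grid gives an error with law $N(0,\gamma^2)$. A fixed interval of length $x$ contains a rounding boundary with probability at most $x/\gamma$.*

*Proof.* Given $\|Z'\|$, the error is uniform on $[-\gamma\|Z'\|,\gamma\|Z'\|]$. So is $\gamma Z_1'$. The second probability is at most $x\,\mathbb E[1/(2\gamma\|Z'\|)]\le x/\gamma$. ∎

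**Lemma 3.** *Suppose $C_h\preceq I$ for all $h$. Algorithm 2 uses $\lesssim\sqrt L$ episodes. Except with negligible probability, the following hold for all $h$:*

- *(a) $\mathbb E_\nu\bar\ell_h^2\le3$, and hence $\mathbb P_\nu(I_h=0)\le3/\sqrt L$.*
- *(b) $S_h\preceq D^2\big(\mathbb E_\nu[\alpha_{S_h}(\phi_h)\phi_h\phi_h^\top]+L^{-2}I\big)$.*
- *(c) $\|(\hat B_h-B_h)S_h^{-1/2}\|\le L^{-1/4}$, where $B_h=\mathbb E_\nu[\chi_h\phi_h^\top]$.*
- *(d) $4\sqrt D\sum_h\mathbb E_\nu\omega_h(s_h)\le D^2\gamma$.*

The proof is in Appendix A.

### 5.2 Learning one period

Consider an experiment with $Y=X^\top\theta+\Xi$, where the law of $(X,\Xi)$ depends only on $u$. Put $\psi(u)=\mathbb EX$ and $\Delta(u)=-\mathbb E\Xi$. Assume that for all $u,u'$,
$$\mathbb E\|X\|^2\le D^2,\quad \mathbb E\Xi^2\le D^2,\quad\Delta(u)\ge0,\quad\psi(u)^\top u\ge\psi(u')^\top u.$$
Then $\Psi(u)=\psi(u)^\top u$ is convex with subgradient $\psi$. Define the loss
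$$R_\theta(u)=\Psi(\theta)-\psi(u)^\top\theta+\Delta(u)\ \ge\ \Delta(u).$$
We extend $R_\theta$ and $\Delta$ to distributions by averaging.

**Lemma 4.** *Let $\theta\sim q_0=N(m,C)$, with $0\prec C\preceq I$, $\|m\|\le D$ and $N\le2L$. The output $q$ of Algorithm 1 satisfies*
$$\mathbb ER_\theta(q)\le(1+1/H)\Delta(q_0)+D^{O(1)}N^{-1/2}.$$
*For every $k$, the same bound holds for $\mathbb E[\Delta(q_k)\mathbf 1\{\text{batch }k\text{ is run}\}]$.*

*Proof.* We analyze the loop with the exit in line 3 removed, and restore that exit at the end.

*The posterior.* Let $\mathcal G_k$ be generated by the variables $(Z,X,\Xi)$ of batches $0,\ldots,k$ and the values $y$ of earlier rounds. We claim that $\theta$ given $\mathcal G_k$ is $N(\bar\theta,C)$, where $C$ is the current covariance and $\bar\theta$ is determined before batch $k$. Assume this at round $k$, and put
$$\hat g=\mathrm{avg}\big(Z(X^\top(\bar\theta-\bar u)+\Xi)\big),\qquad b=p^\top\hat g/\Gamma.$$
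Since $p^\top\hat A=\Gamma v^\top$,
$$\hat b=b+v^\top C^{-1/2}(\theta-\bar\theta).\tag{3}$$
Thus $y-b\sim N(0,1/\kappa)$ given $\mathcal G_k$. Observing $y$ adds $\kappa(y-b)C^{1/2}v$ to $\bar\theta$ and changes $C$ as in line 4. The next batch of $(Z,X,\Xi)$ is conditionally independent of $\theta$, which proves the claim.

*The potential.* With $\xi\sim N(0,C)$, define
$$F(x)=\mathbb E_\xi R_{\bar\theta+\xi}(x+\xi),\qquad F_k=F(\bar u).$$
Then $F_0=\Delta(q_0)$ and $F_k\ge\Delta(q_k)$. The vectors $\bar u$ and $\bar\theta$ share the Gaussian increment $\kappa(y-b)C^{1/2}v$, whose covariance is exactly the amount removed from $C$. Hence
$$\mathbb E[F_{k+1}\mid\mathcal G_k]=F(\bar u+\kappa bC^{1/2}v).\tag{4}$$

Let a subscript $C$ denote convolution with $N(0,C)$. Expanding the definition gives
$$F(x)=\Psi_C(\bar\theta)-\Psi_C(x)-\nabla\Psi_C(x)^\top(\bar\theta-x)+\Delta_C(x).$$
Let $A$ and $g$ be the means of $\hat A$ and $\hat g$ given the earlier rounds, and let $U(x)=\operatorname{tr}(C\nabla^2\Psi_C(x))$. Gaussian integration by parts gives
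$$A=C^{1/2}\nabla^2\Psi_C(\bar u)C^{1/2}\succeq0,\qquad g=-C^{1/2}\nabla F(\bar u),$$
$$\mathbb E[R_\theta(q_k)\mid\mathcal G_k]=F_k+U_k,\qquad U_k=U(\bar u)=\operatorname{tr}A.\tag{5}$$

*Descent.* In the coordinates $C^{-1/2}x$, Lemma 1 applies to both $F+U$ and $U$. The first is a Gaussian smoothing of the nonnegative function $\mathbb E[R_\theta(\cdot)\mid\mathcal G_k]$. The second is the $N(0,I/2)$ smoothing of the Laplacian of the $N(0,I/2)$ smoothing of a convex $D$-Lipschitz function. In both cases $M\lesssim1+\|\bar\theta\|$, so the terms containing $M$ are negligible in expectation. In particular, $\|g\|\le cD(F_k+2U_k)$.

Let $\delta_1=\|\hat A-A\|$ and $\delta_2=\|\hat g-g\|$. Then $U_k\le D(\Gamma+\delta_1)$. Also
$$(A+\Gamma I)(v-p)=(A-\hat A)v-(A-\hat A^\top)p,$$
so $\|v-p\|\le2\delta_1/\Gamma$. Suppose $\Gamma>N^{-1/2}$ and $|b|\le3D^5$. Since $p^\top\hat g=\Gamma b$, equation (4) and Lemma 1 give
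$$\mathbb E[F_{k+1}\mid\mathcal G_k]-F_k\le-\kappa b^2\Gamma+\kappa|b|\delta_2+c\left(\frac{\kappa|b|D\delta_1}{\Gamma}+\kappa^2b^2D^2\right)(F_k+2U_k).$$
Substitute the bound on $U_k$. The resulting term $c\kappa^2b^2D^3\Gamma$ is absorbed by $-\kappa b^2\Gamma$. What remains is at most
$$c\kappa\big(D^6\sqrt N\delta_1+D^{-6}\big)F_k+D^{O(1)}\big(\delta_1+\sqrt N\delta_1^2+\delta_2\big).\tag{6}$$

For $i\in\{1,3\}$, let $\tau_i$ be the first round with $\Gamma\le N^{-1/2}$, or $|b|>iD^5$, or $k=D^{21}$. Up to that round, $\|\bar u-\bar\theta\|\le3\kappa D^5D^{21}=3D^8$. Given the earlier rounds, we therefore have $\mathbb E\delta_1^2\le D^{-25}/N$ and $\mathbb E\delta_2^2\lesssim1/N$. By (6), each round multiplies the expected stopped potential by at most $1+c\kappa D^{-6}$ and adds $D^{O(1)}N^{-1/2}$. Thus
$$\mathbb EF_{k\wedge\tau_i}\le(1+cD^{-3})\Delta(q_0)+D^{O(1)}N^{-1/2}.\tag{7}$$

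*Stopping.* Reaching round $D^{21}$ has negligible probability. To see this, note that each update multiplies $\det C^{-1}$ by $1/(1-\kappa)$. It does so by adding $\kappa x_kx_k^\top/(1-\kappa)$ to $C^{-1}$, where $x_k=C^{-1/2}v=\mathrm{avg}(XZ^\top)p/\Gamma$. Making $D^{21}$ updates forces $(1+\sum_k\|x_k\|^2)^K\ge e^{D^3}$. The expected sum over executed updates is $\lesssim N$, so Markov's inequality applies.

If $\Gamma\le N^{-1/2}$ at $\tau_1$, then $U_{\tau_1}\le D(N^{-1/2}+\delta_1)$. If instead $|b|>D^5$, then
$$D^5\Gamma\le\|g\|+\delta_2\le cD(F_{\tau_1}+2D\Gamma+2D\delta_1)+\delta_2,$$
which gives $U_{\tau_1}\le cD^{-3}F_{\tau_1}+2D(\delta_1+\delta_2)$. Bound the errors at $\tau_1$ by their sum over rounds up to $\tau_1$. Equations (5) and (7) then give the claimed bound for $q_{\tau_1}$.

By (3), $|\hat b-b|\le D^5$ in every round, except with negligible probability. So the actual exit occurs between $\tau_1$ and $\tau_3$. Equation (7) with $i=3$ proves the second claim. For the first, $q_{\tau_1}$ is among the candidates. There are $D^{O(1)}$ candidates, and $\mathrm{avg}(Y)$ estimates $\Psi(\theta)-R_\theta(q_k)$ with expected error $\lesssim N^{-1/2}$. ∎

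### 5.3 An estimate and its radius

Fix a design satisfying Lemma 3. Suppose the $\theta_h$ are independent $N(m_h,C_h)$, with $C_h\preceq I$ and $\|m_h\|\le\sqrt D$. Fix a stage, so that $\sqrt L\le N\le2L$.

Let $\mathcal E$ be the event that $\|\theta_h-m_h\|_{C_h^{-1}}\le\sqrt D$ for all $h$. Its complement has negligible probability. On $\mathcal E$, the definition of plausibility implies that optimal actions are plausible and that every plausible action has gap at most $4\sqrt D\,\omega_h(s)$. So $\nu$ has regret at most $D^2\gamma$ per episode.

We also use a domination property. Following $\nu$ before $h$ and then $\mu^u$, with $u$ drawn from the current Gaussians, gives a trajectory law that is at most $(1+1/H)^H\le e$ times that of $\nu$.

Write $e_h=\hat\theta_h-\theta_h$, abbreviate $\|e_h\|_{S_h}$ to $\|e_h\|_S$, and set $e_H=0$.

**Lemma 5.** *Let $\mathcal R_h=\mathbb E_\nu[\varpi_h(V_h^*-V_h^{\hat\mu})(s_h)]$. Then:*

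- *(a) $\mathbb E\mathcal R_h\lesssim N^{-1/2}$. The gaps incurred in periods controlled by $\hat\mu$ have expected total $\lesssim\sqrt N$ over the stage.*
- *(b) $\mathbb E\|e_h\|_S\lesssim N^{-1/2}$ and $\mathbb E\|e_h\|_S^2\lesssim1$.*
- *(c) There is a vector $e_h^0$ with $\mathbb E\|e_h-e_h^0\|_{S_h}\lesssim1/L$ such that $(\theta_{>h},\hat\theta_{>h},e_h^0)$ is independent of $\theta_{\le h}$.*

*Proof.* By (2) and backward induction, $(\theta_{>h},\hat\mu_{>h},\hat\theta_{>h})$ is independent of $\theta_{\le h}$. Condition on $(\theta_{>h},\hat\mu_{>h})$. Unless some $\|\theta_j\|$ with $j>h$ exceeds $2\sqrt D$, the experiment in line 1 satisfies the hypotheses of Lemma 4, since $\mathbb E_\nu\varpi_h^2\le9H^2$.

On $\mathcal E$, the loss of its output is $\mathcal R_h$. Also $\Delta(q_0)\le(1+1/H)\mathcal R_{h+1}$, because $\nu_h$ samples from $q_0$ with probability $H/(H+1)$ and $\varpi_h\le\varpi_{h+1}$. Therefore
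$$\mathbb E\mathcal R_h\le(1+1/H)^2\,\mathbb E\mathcal R_{h+1}+D^{O(1)}N^{-1/2},\qquad\mathcal R_H=0.$$
This proves the first part of (a). The second follows from $\varpi_h\ge1$, the second claim of Lemma 4, and the fact that the stage has $\lesssim N$ episodes.

Let $W$ be the matrix inverted in line 2. Lemma 3(b) and inequality (12) of the appendix, with $\eta=D^{-3}$, give $W\succeq D^{-3}S_h$ except with negligible probability. Then $\|W^{-1}x\|_{S_h}\le D^3\|x\|_{S_h^{-1}}$. By (2),
$$e_h=e_h^0-L^{-2}W^{-1}\theta_h,\qquad e_h^0=W^{-1}\mathrm{avg}(\alpha\phi_h\Xi_h).$$
This proves (c), since $S_h\succeq L^{-2}I$. Finally, $\alpha\|\phi_h\|_{S_h^{-1}}\le\bar\ell_h\le\varpi_{h+1}$. In the $S_h^{-1}$ norm, $\alpha\phi_h\Xi_h$ thus has conditional mean of size at most $\mathcal R_{h+1}$ and second moment $\lesssim1$. This proves (b). ∎

**Lemma 6.** $\mathbb E\varrho\lesssim\sqrt L/N$, *and* $\mathbb E(\|\hat t_h-t_h\|-\varrho)_+\lesssim L^{-1/2}$ *for every $h$.*

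*Proof.* We use the bounds
$$|\hat V_j-V_j^*|\le2\|\theta_j\|+L^{1/4}\|e_j\|_S,$$
$$|\hat V_j-V_j^*|\le\bar\ell_j\|e_j\|_S+(1-I_j)\|\theta_j\|\quad\text{on }\mathcal E.\tag{8}$$
The second needs only the part of $\mathcal E$ concerning $\theta_j$. Note that $L^{1/4}\mathbb E\|e_j\|_S\lesssim1$, because $N\ge\sqrt L$.

*The residual tests.* Fix $h\le j$. Let $\mathbb E^u$ refer to following $\nu$ before $h$ and $\mu^u$ afterwards. Let $\rho_{hj}(u)$ be the mean under $\mathbb E^u$ of the summand in line 4. By (1), that summand is
$$I_j\big(w_j+\hat V_{j+1}-V^*_{j+1}-\phi_j^\top e_j\big).$$
Replace $e_j$ by $e_j^0$. By Lemma 5(c), all summands change by at most a common quantity of mean $\lesssim L^{-3/4}$. Call the modified batch averages $\xi_1,\ldots,\xi_{n_1}$.

For the analysis only, run one more batch with $u=\theta$, and call its modified average $\xi_0$. Each average depends on its tuple only through $u_h,\ldots,u_j$. By Lemma 5(c) and Assumption 1, the variables $\xi_0,\ldots,\xi_{n_1}$ are i.i.d. given $\mathcal J=(\theta_{>j},\hat\theta_{>j},e_j^0)$.

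By (8), the mean of such an average given $\mathcal J$ and its tuple $u$ has absolute value at most $f_1(u)+f_2(u)$, where
$$f_1=\|e_j^0\|_S\,\mathbb E^u\bar\ell_j+\|e_{j+1}\|_S\,\mathbb E^u\bar\ell_{j+1},\qquad f_2=\|\theta_{j+1}\|\,\mathbb E^u(1-I_{j+1}).$$
Terms indexed by $H$ are zero. Given $\mathcal J$, bound the maximum of $f_1$ over the tuples by the root of the sum of squares, and the maximum of $f_2$ by the sum. Domination, Lemma 3(a) and Lemma 5 give expectations $\lesssim\sqrt{n_1/N}$ and $\lesssim n_1/\sqrt L$.

Given $\mathcal J$ and the tuples, the centered summands are sub-Gaussian with scale
$$c\big(1+\|\theta_{j+1}\|+L^{1/4}\|e_j^0\|_S+L^{1/4}\|e_{j+1}\|_S\big).$$
This scale has mean $\lesssim1$, so the largest sampling error has mean $\lesssim n_2^{-1/2}$. All three bounds are $\lesssim\sqrt L/N$. Hence
$$\mathbb E\max_{0\le i\le n_1}|\xi_i|\lesssim\sqrt L/N.\tag{9}$$

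At most one of the $|\xi_i|$ exceeds all the others. By exchangeability,
$$\mathbb E\Big(|\xi_0|-\max_{i\ge1}|\xi_i|\Big)_+\le\frac{\mathbb E\max_i|\xi_i|}{n_1+1}\lesssim L^{-1/2}.$$
Average out the extra batch by Jensen's inequality and restore $e_j$. This gives
$$\mathbb E\Big(\rho_{hj}(\theta)-\max_i|\hat\rho^i_{hj}|\Big)_+\lesssim L^{-1/2}.\tag{10}$$

*From residuals to suboptimality.* Let $d_h=\mathbb E_\nu[\hat V_h-V_h^{\hat\mu}]$. On $\mathcal E$, the policy $\mu^\theta$ is optimal. Telescope along it, using $\hat V_j\ge I_j\phi_j^\top\hat\theta_j$, to obtain
$$\mathbb E_\nu[V_h^*-V_h^{\hat\mu}]\le d_h+\sum_{j\ge h}\big(\rho_{hj}(\theta)+\eta_{hj}\big),\tag{11}$$
where $\eta_{hj}=\mathbb E^\theta[(1-I_j)(r_j+\hat V_{j+1})]$. By (1) and the first bound in (8),
$$|\eta_{hj}|\le\big(\|\theta_j\|+2\|\theta_{j+1}\|+L^{1/4}\|e_{j+1}\|_S\big)\,\mathbb E^\theta(1-I_j).$$
The last factor is a function of $\theta_{<j}$ with mean at most $3e/\sqrt L$. The first factor is independent of $\theta_{<j}$. So $\mathbb E|\eta_{hj}|\lesssim L^{-1/2}$.

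*The estimate.* By (2), the mean of $\hat t_h-t_h$ over the batch in line 3 is
$$(\hat B_h-B_h)e_h-\mathbb E_\nu\big[\chi_h(V^*_{h+1}-V^{\hat\mu}_{h+1})\big].$$
By Lemma 3(c), the first term has expected norm $\lesssim L^{-1/4}N^{-1/2}\le L^{-1/2}$. Since $\|\chi_h\|\le1$, the second is bounded by (11) at $h+1$.

Let $\zeta$ be the sum of the norms of the sampling errors of $\hat t_h$ and $\hat d_{h+1}$. Lemmas 3(a) and 5(b) give $\mathbb E\zeta^2\lesssim1/N$. Since $(x-a)_+\le x^2/(4a)$, we get $\mathbb E(\zeta-\sqrt L/N)_+\lesssim L^{-1/2}$. Combining this with (10) and (11) proves the second claim.

Finally, (8) and Lemma 5 give $\mathbb E|\hat d_h|\lesssim N^{-1/2}\lesssim\sqrt L/N$. With (9), this proves the first claim. ∎

### 5.4 Proof of Theorem 1

*The number of phases.* If $\gamma=L^{-1/2}$, scoring takes $L$ episodes and the phase is the last. Otherwise the update adds $\hat B_h^\top\hat B_h/\gamma^2\preceq LI$ to each $C_h^{-1}$ and at least doubles one determinant. After $i$ updates, $2^i\le(1+iL)^{KH}$. So there are at most $D$ phases.

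*An ideal run.* Couple RIVE to a run that uses the same randomness, has no safeguard and no episode limit, and updates with $\mathsf Q(t)$ in place of $\mathsf Q(\hat t)$. Its phases end at the accepted stage, or at the last stage if none is accepted. It stops after scoring a phase with $\gamma=L^{-1/2}$.

Design data do not involve rewards, and Lemma 2 shows that $\mathsf Q(t)$ is an exact Gaussian observation. Given the designs and the earlier values of $\mathsf Q(t)$, the $\theta_h$ are therefore independent $N(m_h,C_h)$. We do not condition on past grids, rewards or stage lengths. Since $m_h$ is a conditional expectation of $\theta_h$, Jensen's inequality for $e^{\|x\|^2/4}$ gives $\|m_h\|\le\sqrt D$ except with negligible probability. So Section 5.3 applies in each phase.

Generate all stages of a phase in advance, independently of its grid. By Lemmas 2 and 6,
$$\mathbb P(\text{stage }N\text{ is rejected})\le2KH\,\mathbb E\varrho/\gamma\lesssim\frac{\sqrt L}{\gamma N}.$$
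Call a phase *wrong* if it accepts a stage with $\mathsf Q(\hat t)\ne\mathsf Q(t)$. In that case some coordinate has a boundary between $\hat t$ and $t$ but outside the radius. Summing over coordinates and the $O(\log(eL))$ stages gives
$$\mathbb P(\text{the phase is wrong})\lesssim\frac1{\gamma\sqrt L}.$$

Let $\mathrm{Reg}^\circ$ be the sum, over ideal episodes, of regret conditional on $\theta$ and the past. In one phase, the design costs $\lesssim\sqrt L$ and scoring costs $\lesssim1/\gamma\le\sqrt L$. Periods controlled by $\hat\mu$ cost $\lesssim\sqrt L$ in expectation, even if every stage is run, by Lemma 5(a).

In all other periods of a stage, actions are plausible and the state law is at most $e$ times that of $\nu$. Given $\theta\in\mathcal E$ and the earlier stages, these periods cost $\lesssim\gamma N$. For the first stage this is $\lesssim\sqrt L$, since $\gamma\le1$. Stage $2N$ is run only if stage $N$ is rejected, so its expected cost is also $\lesssim\sqrt L$. Hence $\mathbb E\,\mathrm{Reg}^\circ\lesssim\sqrt L$.

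*The actual run.* Let $V^*=\mathbb E_\pi V_0^*(s_0)$. When all $\|\theta_h\|\le\sqrt D$, returns are conditionally sub-Gaussian with scale $cH\sqrt D$. Except with negligible probability, the following therefore hold:

- Every score lies between its policy's value minus $2D\gamma$ and that value.
- Every return has absolute value at most $D$.
- On every interval of episodes, realized and conditional regret differ by at most $D\sqrt L$.

Suppose a phase at scale $\gamma$ is scored before any wrong update. From then on, $0\le V^*-\underline V\le2D^2\gamma$.

If that phase is wrong, at most $D$ intervals between scores remain. In each, the safeguard limits the sum of $\underline V-G_0$ to $\gamma L+2D$. The best-scored policy has regret at most $V^*-\underline V$ per episode. So all remaining regret is $\lesssim\gamma L$.

If the safeguard fires before any wrong update, the two runs have agreed so far, and $\mathrm{Reg}^\circ\ge\bar\gamma L-D\sqrt L$. The remaining regret is at most $2D^2\bar\gamma L\lesssim\mathrm{Reg}^\circ+\sqrt L$.

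Otherwise the runs agree for all $L$ episodes. In every case, the conditional regret of RIVE is
$$\lesssim\mathrm{Reg}^\circ+\sqrt L+\sum_{\text{ideal phases}}\gamma L\,\mathbf 1\{\text{wrong}\}.$$
Its expectation is $\lesssim\sqrt L$. Undoing the rescaling completes the proof. ∎

## 6 Closing remarks

Under Assumption 1, the rate conjectured by Osband, Van Roy and Wen is attainable on average over their parameter ball, up to logarithms, for all transitions and features. The proof uses Gaussian weights in Lemma 4 and in the exact updates, and it uses independence across periods throughout. It does not cover a weight vector shared by all periods, or transitions that depend on the weights. We do not know whether RLSVI itself, or exact posterior sampling, satisfies a similar bound.

## Appendix A: Proof of Lemma 3

Let $S\succ0$ and $\eta>0$. Let $Y_1,\ldots,Y_n$ be i.i.d. $K\times K$ matrices with mean $\Sigma$ and $0\preceq Y_i\preceq\beta S$. Apply the matrix Chernoff bound (Tropp, 2012, Theorem 1.1) to $Y_i+\eta S$, normalized by its mean. It gives
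$$\tfrac12(\Sigma+\eta S)\preceq\mathrm{avg}(Y)+\eta S\preceq2(\Sigma+\eta S),\tag{12}$$
except with probability $2K\exp(-n/(8+8\beta/\eta))$.

Each addition to $S$ in Algorithm 2 at least doubles its determinant. After $i$ additions, $2^i\le((i+1)L^2)^K$. So each list has at most $D$ rules, which bounds the number of episodes.

Apply (12) to each batch with $\beta=\sqrt L$ and $\eta=D^{-3}$. The failure probability is negligible. In the last batch, with population mean $\Sigma$,
$$\mathbb E_\nu\bar\ell_h^2=\operatorname{tr}(S_h^{-1}\Sigma)\le2+K\eta\le3.$$
This proves (a).

Each earlier batch, with population mean $\Sigma^{(i)}$, replaces $S$ by a matrix at most $(1+D^{-3})S+2\Sigma^{(i)}$. Hence $S_h\preceq2L^{-2}I+4\sum_i\Sigma^{(i)}$. The weight $\alpha_S$ increases with $S$, and $\nu_h$ uses each listed rule with probability at least $1/((H+1)D)$. This proves (b).

Every entry of $\chi_h\phi_h^\top S_h^{-1/2}$ is bounded by $L^{1/4}$ and has second moment at most $3$. By Bernstein's inequality, its average deviates by more than $L^{-1/4}/K$ with probability at most $2\exp(-D^5/(8K^2))$. This proves (c).

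Finally, $\operatorname{tr}(\hat B_hC_h^{1/2})=\mathrm{avg}(I_h\|\phi_h\|_{C_h})\le K\gamma$. The scalar case of (12), with $S=\beta=1$ and $\eta=L^{-1/2}$, gives $\mathbb E_\nu[I_h\|\phi_h\|_{C_h}]\le3K\gamma$. The rule attaining $\omega_h$ is listed and $\omega_h\le1$, so
$$\mathbb E_\nu\omega_h\le3(H+1)DK\gamma+3L^{-1/2}.$$
Summing over $h$ proves (d) when $c_0$ is large. ∎
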